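# Why Confidence Sets after Bandit Experiments Need No Iterated Logarithm and How to Build Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical trials and online experiments are often run by bandit algorithms and then analyzed arm by arm. The classical confidence interval, of length $O(1/\sqrt N)$ for an arm sampled $N$ times, can fail on such data. Confidence sequences restore validity but are longer by an iterated-logarithm factor. We prove that this factor can be removed at a fixed horizon. For every two-armed algorithm, and every index policy on any number of arms, we construct a finite-sample confidence set whose total length is always $O(1/\sqrt N)$. The target arm may be Gaussian, Bernoulli or Poisson, and the other arms may have arbitrary unknown distributions. For Gaussian rewards the 95% set has total length at most $7.2\sigma/\sqrt N$. Two lower bounds delimit the result: the iterated logarithm is necessary if the set must be an interval, and it is necessary for all sets under general three-armed algorithms.

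## 1 INTRODUCTION

Many experiments decide what to measure next from what they have already measured. A trial sends more patients to a treatment that seems to work, and a website sends more traffic to a design that seems to sell. When the experiment ends, an analyst receives the log and a description of the algorithm. She must report which parameter values are plausible for each arm.

Had an arm been sampled a fixed number $N$ of times, she could report the Wald interval, whose length is of order $1/\sqrt N$. After adaptive sampling, its coverage can be arbitrarily poor. She can instead report a confidence sequence, which is valid under every sampling rule and has length of order $\sqrt{\log\log N/N}$. But a confidence sequence protects against all rules at all times, and she faces one known rule at one known horizon. Can she have finite-sample validity and the classical size together? To our knowledge this has been open even for two Gaussian arms. One obstacle is that the distribution of an arm's data depends on the unknown distributions of all the other arms.

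**Our contributions.** We answer the question for two-armed experiments and for index policies, and show that the answer changes for general algorithms.

- Under a condition that holds for both of these classes, there is a valid confidence set of Lebesgue measure at most $L_\alpha\sigma/\sqrt N$ on every log (Theorem 1). The constant depends only on the level $\alpha$. As $\alpha\to0$, it exceeds the Wald constant by $o(1)$.
- The set cannot always be connected. For a simple index policy, every valid interval needs length $(1-o(1))\sqrt{2\log\log T/N}$ at horizon $T$ (Theorem 2).
- The condition cannot be dropped. For one three-armed algorithm, every valid set needs measure $\Omega(\sqrt{\log\log T/N})$ (Theorem 3).

The construction replays the log and needs no change to the experiment. We also obtain exact coverage, near-Wald size for stable algorithms, and confidence sets for a two-armed treatment effect. Complete proofs are in the appendices.

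**Related works.** Confidence sequences go back to Darling and Robbins (1967); see Jamieson et al. (2014) and Howard et al. (2021) for modern versions. Their iterated logarithm is necessary for validity at all times (Farrell, 1964; Duchi and Haque, 2024). Shin et al. (2021) study the related inflation of the risk of sample means. Khamaru et al. (2021) prove lower bounds for estimators and intervals in adaptive linear regression.

A second line of work gives asymptotic guarantees. Reweighting restores normality under conditions on exploration or batching (Deshpande et al., 2018; Zhang et al., 2020; Hadad et al., 2021). The Wald interval is itself asymptotically valid when sample counts are stable (Lai and Wei, 1982). UCB is stable (Khamaru and Zhang, 2024), but MOSS and several other minimax-optimal algorithms are not (Praharaj and Khamaru, 2025). Simulation with estimated nuisance parameters also gives approximate coverage (Chuang and Lai, 2000; Cho et al., 2025). Randomization tests and conditional inference can be exact (Nair and Janson, 2023; Chen and Andrews, 2023), but they do not come with a universal $1/\sqrt N$ size bound.

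Our proof uses three existing ideas. The first is the IIO condition of Nie et al. (2018), with their technique of isolating one arm by conditioning on the others. They used it to show that sample means are negatively biased. The second is to order outcomes by sample size and spend an error budget along that order (Siegmund, 1978; Lan and DeMets, 1983). We spend it from the largest sample size downward. The third is that posteriors ignore stopping rules, so that classical intervals behave well on average over the parameter (Woodroofe, 1986). We turn such an average into coverage at every parameter.

## 2 CONFIDENCE SETS OF CLASSICAL SIZE EXIST

**Model of the experiment.** There are $K\ge2$ arms and a fixed number $T$ of rounds. A history $\Lambda$ is a finite sequence of (arm, reward) pairs. After history $\Lambda$, the algorithm selects arm $i$ with a known probability $f(i\mid\Lambda)$ and observes an independent reward from that arm. Deterministic algorithms are included. The *log* is the history after $T$ rounds.

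Fix a target arm $k$. Its successive rewards $X_1,X_2,\dots$ have density $p_\theta$, where $\theta$ is unknown and lies in a closed interval $\Theta\subseteq\mathbb R$. The other arms have arbitrary unknown distributions.

**Definition 1 (Curvature).** The family $\{p_\theta\}$ is *$\sigma$-curved* if, for every $x$, the function
$$\theta\mapsto\log p_\theta(x)+\theta^2/(2\sigma^2)$$
is concave, finite on the interior of $\Theta$, and continuous as a map into $[-\infty,\infty)$.

**Example.** The family $\mathcal N(\theta,\sigma^2)$ is $\sigma$-curved. The families $\mathrm{Bernoulli}(\sin^2\theta)$ on $[0,\pi/2]$ and $\mathrm{Poisson}(\theta^2)$ on $[0,\infty)$ are curved with $\sigma^2=1/2$. Since $\sin^2$ is 1-Lipschitz, a size bound for the Bernoulli parameter also holds for the success probability. A nondegenerate one-parameter exponential family is curved on any compact interval in the interior of its natural parameter space.

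Our only condition on the algorithm is the following. Write $\Lambda^{(-k)}$ for $\Lambda$ with the rounds of arm $k$ deleted.

**Definition 2 (Independence of Irrelevant Options; Nie et al., 2018).** The algorithm satisfies *IIO* at arm $k$ if there is a selection rule $g$ on the other arms such that, for all $\Lambda$ and $i\ne k$,
$$f(i\mid\Lambda)=\bigl(1-f(k\mid\Lambda)\bigr)\,g\bigl(i\mid\Lambda^{(-k)}\bigr).$$

The decision whether to sample arm $k$ is unrestricted. IIO constrains only the choice among the remaining arms.

**Validity and size.** Let $N$ be the number of samples of arm $k$ in the log. Let $\hat\theta_n$ be the maximum likelihood estimate from $X_1,\dots,X_n$, and put
$$Z_n(\theta)=\sqrt n\,(\hat\theta_n-\theta)/\sigma,\qquad Z_0(\theta)=0.$$
Let $\psi(z)=\Pr[|G|>z]$ for a standard normal $G$, and let $w_\alpha=\psi^{-1}(\alpha)$. For Gaussian rewards, the Wald interval $\{\theta:|Z_N(\theta)|\le w_\alpha\}$ has length $2w_\alpha\sigma/\sqrt N$.

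A set $C$ computed from the log and $f$ is *valid at level $\alpha$* if $\Pr_\theta[\theta\in C]\ge1-\alpha$ for all $\theta\in\Theta$ and all distributions of the other arms. Its *size* $|C|$ is its Lebesgue measure.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a constant $L_\alpha$ with the following property. Suppose that $\{p_\theta\}$ is $\sigma$-curved and that the algorithm satisfies IIO at arm $k$. Then, for all $K$ and $T$, there is a set $C$, valid at level $\alpha$, such that on every log with $N\ge1$,*
$$|C|\le L_\alpha\,\sigma/\sqrt N .$$
*One can take $L_{0.05}=7.2$. In general, $L_\alpha\le2w_\alpha+5$ for $\alpha\le0.3$, and $L_\alpha=2w_\alpha+o(1)$ as $\alpha\to0$.*

*Intuition for the proof.* Under IIO, the observations of the other arms form a tape that can be written before the experiment starts. Given the tape, arm $k$ follows a stopping rule. The analyst does not know this rule completely, because she has seen only $T-N$ entries of the tape. However, a run that gives arm $k$ more samples reads fewer entries. She can therefore simulate, under any $\theta$, every run that ends with at least $N$ samples of arm $k$.

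This tells her how often a Wald test would wrongly reject $\theta$ on those runs. She lets the test reject only if this probability is within budget. The resulting test is valid.

The same order controls size. A value $\theta$ escapes rejection only if the Wald test often fails there at sample sizes of at least $N$. A flat-prior calculation shows that such values fill only a small fraction of any window a few standard errors wide. The fraction falls at a Gaussian rate as the threshold grows. Using a sequence of thresholds therefore adds only a bounded amount of length. ∎

An *index policy* selects an arm with the largest index. An arm's index may depend on its identity, its own observations, $K$ and $T$. Ties are broken uniformly or in a fixed order.

**Proposition 1.** *IIO holds at every arm for all two-armed algorithms and all index policies. It also holds when arms are selected in proportion to positive weights computed from their own observations.*

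Theorem 1 thus covers two-armed Thompson sampling, UCB1 and EXP3. For any number of arms it covers Greedy, Gittins indices, fixed-horizon UCB, MOSS and the lil' UCB sampling rule.

## 3 WHERE THE ITERATED LOGARITHM REMAINS

**Analytic example with long intervals.** Let arm 1 be $\mathcal N(\theta,1)$. Give it index $\overline X_n+z/\sqrt n$ after $n$ samples, and index $+\infty$ before its first sample. Give arm 2 the constant index $0$, and break ties in its favor. Arm 1 is then sampled until its upper confidence bound falls to the baseline.

When this happens, the estimate is at least $z$ standard errors below zero. The true mean could be near the estimate. It could also be zero, with a long random walk having eventually reached the boundary. An interval that allows both explanations must contain everything between them.

**Theorem 2.** *Fix $\alpha\in(0,1)$. There is a choice $z=z_T$ in this policy such that every sequence of sets $C_T$ valid at level $\alpha$ satisfies, for each $\epsilon\in(0,1)$,*
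$$\liminf_{T\to\infty}\ \Pr\nolimits_{\theta=0}\!\left[\operatorname{diam}C_T\ge(1-\epsilon)\sqrt{\frac{2\log\log T}{N}}\right]\ge1-2\alpha-\alpha\log\frac1\alpha .$$

At $\alpha=0.05$ the right side exceeds $3/4$. On the same logs, the set of Theorem 1 has size at most $7.2/\sqrt N$. It therefore omits almost all of its convex hull.

**Algorithms without IIO.** With three arms, an algorithm can consult arm 2 to decide when to abandon arm 1, and then spend its remaining rounds on arm 3. The analyst never sees what arm 2 would have revealed later. This loss of information defeats every procedure.

**Theorem 3.** *For all sufficiently large $T$, there is a deterministic three-armed algorithm with the following property. Suppose that $C$ covers the mean of arm 1 with probability at least $1-\alpha$ on every instance with unit-variance Gaussian arms. Then on some such instance,*
$$\Pr\left[|C|\ge\frac1{300}\sqrt{\frac{\log\log T}{N}}\right]\ge0.9-\alpha .$$

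Both lower bounds allow randomized procedures that know the algorithm. In Theorem 3, arm 3 only absorbs unused rounds. Its proof therefore also shows that the fixed horizon in Theorem 1 cannot be replaced by an arbitrary stopping time, even with two arms.

## 4 THE REPLAY ALGORITHM AND ITS REFINEMENTS

**The replay set.** Choose thresholds $0<z_0<z_1<\cdots$ tending to infinity, and positive budgets $\alpha_j$ with $\sum_j\alpha_j\le\alpha$.

> **Algorithm 1: Replay confidence set**
>
> 1. Delete the rounds of arm $k$ from the log. Keep the remaining $T-N$ pairs in order.
> 2. Define a *replay at $\theta$* as follows. Start from an empty history $\Lambda'$ and run for $T$ rounds. In each round, with probability $f(k\mid\Lambda')$, append arm $k$ with a fresh reward from $p_\theta$. Otherwise append the next unused pair from Step 1, and abort if none remains.
> 3. For a completed replay, let $Z'$ be its own value of $Z_N(\theta)$. Put
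> $$q_j(\theta)=\Pr\bigl[\text{the replay at }\theta\text{ completes and }|Z'|>z_j\bigr].$$
> 4. Output
> $$C=\bigl\{\theta\in\Theta:\text{ for every }j,\ \ |Z_N(\theta)|\le z_j\ \text{ or }\ q_j(\theta)>\alpha_j\bigr\}.$$

The set always contains $\{\theta\in\Theta:|Z_N(\theta)|\le z_0\}$.

**Theorem 4.** *Under the assumptions of Theorem 1, the replay set is valid at level $\alpha$. On every log with $N\ge1$ it satisfies $|C|\le L\sigma/\sqrt N$, where*
$$L=2z_0+\sum_{j\ge0}\frac{(2z_j+2z_{j+1}+6)\,\psi(z_j)}{\alpha_j}.\tag{1}$$

Theorem 1 follows by taking $z_j=z_0+j$ and $\alpha_j=4\alpha/5^{j+1}$. The next three propositions retain its assumptions.

**Stable algorithms.** The replay set can be nearly as short as the Wald interval when sample counts are stable, while keeping its guarantees when they are not.

**Proposition 2.** *Let arm $k$ be Gaussian. Fix any $z_0>w_\alpha$ and $\alpha_0\in(\psi(z_0),\alpha)$. For $j\ge1$, put $z_j=z_0+j$ and $\alpha_j=(\alpha-\alpha_0)2^{-j}$. Then $L<\infty$. Along any sequence of experiments with $N/n_T\to1$ in probability, for deterministic positive integers $n_T$, we have $\sqrt N|C|/\sigma\to2z_0$ in probability.*

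**Exact coverage.** Any excess coverage can be removed without knowing the other arms' distributions.

**Proposition 3.** *One additional uniform random number suffices to construct $C^\circ\subseteq C$ with $\Pr_\theta[\theta\in C^\circ]=1-\alpha$ on every instance.*

**Finitely many replays.** The probabilities $q_j(\theta)$ need not be computed exactly. If $2Te^{-z_j^2/2}\le\alpha_j$, replace $q_j(\theta)$ by zero. Otherwise run $R_j=\lceil2/\alpha_j\rceil$ independent replays. Let $Y_j$ count those that complete with $|Z'|>z_j$, and use $(1+Y_j)/(1+R_j)$ in place of $q_j(\theta)$.

**Proposition 4.** *This version is also valid at level $\alpha$. Given any log, its expected size obeys the bound of Theorem 4 with the series in (1) doubled.*

With the parameters used for Theorem 1, only $O(\sqrt{\log T})$ thresholds need simulation. Testing one value of $\theta$ then takes $T^{o(1)}$ replays.

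**Treatment effects.** In a two-armed experiment, the main target is often the difference of the means.

**Proposition 5.** *Let $K=2$, with arms $\mathcal N(\theta_1,\sigma^2)$ and $\mathcal N(\theta_2,\sigma^2)$. For every algorithm and horizon, there is a set that covers $\theta_1-\theta_2$ with probability at least $1-\alpha$. Its size is always at most $L'_\alpha\sigma/\sqrt{\min(N_1,N_2)}$, where $N_1,N_2$ are the sample counts and $L'_\alpha$ depends only on $\alpha$.*

## 5 DISCUSSION

After a bandit experiment, the diameter of a confidence set and its total length can have different orders. Adaptive sampling can make a distant parameter value plausible, and this forces long intervals. Under IIO and a fixed horizon, the plausible distant values have small total measure, and the log contains enough information to locate them.

Our construction needs a known algorithm and a one-parameter model for the target arm. It does not cover unknown variances or nonparametric rewards. With three or more arms, it also does not cover Thompson sampling, $\epsilon$-Greedy, or indices that depend on the current round, since these can violate Definition 2. Theorem 3 shows that an extension to those algorithms must use more of their structure.

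## References

- Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.*
- Barnard, G. A. (1963). Discussion of Professor Bartlett's paper. *J. Roy. Statist. Soc. B.*
- Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv.
- Cho, B., Bibaut, A. and Kallus, N. (2025). Simulation-based inference for adaptive experiments. arXiv.
- Chuang, C.-S. and Lai, T. L. (2000). Hybrid resampling methods for confidence intervals. *Statistica Sinica.*
- Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*
- Darling, D. A. and Robbins, H. (1967). Confidence sequences for mean, variance, and median. *PNAS.*
- Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML.*
- Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. *COLT.*
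- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS.*
- Howard, S., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*
- Jamieson, K., Malloy, M., Nowak, R. and Bubeck, S. (2014). lil' UCB: An optimal exploration algorithm for multi-armed bandits. *COLT.*
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv.
- Khamaru, K. and Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. arXiv.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*
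- Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. *Biometrika.*
- Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. arXiv.
- Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS.*
- Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv.
- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*
- Shin, J., Ramdas, A. and Rinaldo, A. (2021). On the bias, risk, and consistency of sample means in multi-armed bandits. *SIAM J. Math. Data Sci.*
- Siegmund, D. (1978). Estimation following sequential tests. *Biometrika.*
- Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.*
- Zhang, K., Janson, L. and Murphy, S. (2020). Inference for batched bandits. *NeurIPS.*

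## Appendix A: Proofs of the main results

By rescaling $\theta$, we take $\sigma=1$ throughout the appendices.

**The tape.** Run the rule $g$ of Definition 2 on the other arms alone for $T$ rounds. Call the resulting sequence of pairs $\omega$. Its law does not depend on $\theta$. Independently, draw $X_1,X_2,\dots$ from $p_\theta$ and uniform variables $V_1,\dots,V_T$.

Build a history $\Lambda$ as follows. In round $t$, append arm $k$ with the next unused $X_i$ if $V_t\le f(k\mid\Lambda)$. Otherwise append the next unused entry of $\omega$. Write $\Pr_\theta^\omega$ for probabilities in this process with $\omega$ fixed, and define
$$Q_j(\theta,n)=\Pr\nolimits_\theta^\omega\bigl[N\ge n,\ |Z_N(\theta)|>z_j\bigr].$$

**Lemma 1.** *This process has the law of the experiment. For fixed $\omega$, the event $\{N=m\}$ is determined by $X_1,\dots,X_m$ and the $V_t$. On a log with $N=n$, we have $q_j(\theta)=Q_j(\theta,n)$ for all $\theta$ and every tape $\omega$ extending the logged entries.*

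*Proof.* After history $\Lambda$, the part of the tape already read is $\Lambda^{(-k)}$, and the process has not examined the rest. The next entry therefore names arm $i$ with conditional probability $g(i\mid\Lambda^{(-k)})$ and carries a fresh reward from that arm. By IIO, each round has the correct conditional law.

Whether the process requests $X_m$, and whether it requests $X_{m+1}$, are both decided without reading $X_{m+1}$. This proves the second claim.

Finally, a run has at least $n$ samples of arm $k$ exactly when it reads at most $T-n$ tape entries. These runs are the completed replays from a log with $N=n$. ∎

Let $\ell_n(\theta)=\sum_{i\le n}\log p_\theta(X_i)$. It is $n$-strongly concave, so it has a unique maximizer $\hat\theta_n\in\Theta$.

**Lemma 2.** *For all $n\ge1$ and $z>0$:*

*(a) Both $\Pr_\theta[Z_n(\theta)\ge z]$ and $\Pr_\theta[Z_n(\theta)\le-z]$ are at most $e^{-z^2/2}$.*

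*(b) For every sample,*
$$\int_\Theta\mathbb I\bigl(|Z_n(\theta)|>z\bigr)e^{\ell_n(\theta)}\,d\theta\le\psi(z)\int_\Theta e^{\ell_n(\theta)}\,d\theta .$$

*Proof.* (a) Put $\delta=z/\sqrt n$. If $\hat\theta_n\ge\theta+\delta$, then $\theta+\delta$ maximizes $\ell_n$ on $[\theta,\theta+\delta]$. Strong concavity gives $\ell_n(\theta+\delta)-\ell_n(\theta)\ge n\delta^2/2=z^2/2$. The likelihood ratio has mean at most one under $\theta$, so Markov's inequality applies. The other tail is symmetric.

(b) The function $\ell_n(\theta)+n(\theta-\hat\theta_n)^2/2$ is concave, and its derivative at $\hat\theta_n$ in each feasible direction is nonpositive. It is therefore nonincreasing as $\theta$ moves away from $\hat\theta_n$ on either side.

Give $\theta$ the density proportional to $e^{\ell_n}$. Then $|Z_n(\theta)|$ has density proportional to $h(u)e^{-u^2/2}$ on $(0,\infty)$, with $h$ nonincreasing. The ratio of its mass above $z$ to its mass below $z$ is at most the same ratio for the half-normal density. ∎

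The next lemma says that the parameters at which the Wald test often fails form a thin set.

**Lemma 3.** *For every tape $\omega$, bounded interval $I$, integer $n\ge1$ and $z>0$,*
$$\int_{I\cap\Theta}\Pr\nolimits_\theta^\omega\bigl[N\ge n,\ |Z_N(\theta)|>z\bigr]\,d\theta\le\psi(z)\left(|I|+\frac{2z+6}{\sqrt n}\right).$$

*Proof.* Extend $I$ by $z/\sqrt n$ at each end to obtain $I^+$. We split the event according to whether $\hat\theta_n\in I^+$. By Lemma 2(a), applied at each end of $I^+$,
$$\int_{I\cap\Theta}\Pr\nolimits_\theta[\hat\theta_n\notin I^+]\,d\theta\le\frac2{\sqrt n}\int_z^\infty e^{-u^2/2}\,du=\frac{\sqrt{2\pi}\,\psi(z)}{\sqrt n}.\tag{2}$$

For $m\ge n$, let $r_m(x)$ be the probability, over the $V_t$, that $N=m$ and $\hat\theta_n\in I^+$ when $(X_1,\dots,X_m)=x$. By Lemma 1, this is well defined and does not depend on $\theta$. Write $dx$ for the dominating measure on samples. Tonelli's theorem and Lemma 2(b) give
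$$\begin{aligned}
&\int_\Theta\Pr\nolimits_\theta^\omega\bigl[N\ge n,\ \hat\theta_n\in I^+,\ |Z_N(\theta)|>z\bigr]\,d\theta\\
&\qquad=\sum_{m=n}^T\int r_m(x)\int_\Theta\mathbb I\bigl(|Z_m(\theta)|>z\bigr)e^{\ell_m(\theta)}\,d\theta\,dx\\
&\qquad\le\psi(z)\int_\Theta\Pr\nolimits_\theta^\omega\bigl[N\ge n,\ \hat\theta_n\in I^+\bigr]\,d\theta\\
&\qquad\le\psi(z)\Bigl(|I^+|+\sqrt{2\pi/n}\Bigr).
\end{aligned}$$
The last step bounds the probability by one for $\theta\in I^+$, and by Lemma 2(a) for $\theta\notin I^+$. Now add (2), and use $|I^+|=|I|+2z/\sqrt n$ and $2\sqrt{2\pi}<6$. ∎

**Proof of Theorem 4.** *Coverage.* Fix the true $\theta$, the tape $\omega$ and an index $j$. The function $Q_j(\theta,n)$ is nonincreasing in $n$ and vanishes at $n=T+1$. Let $n^*$ be the least $n\ge0$ with $Q_j(\theta,n)\le\alpha_j$.

By Lemma 1, threshold $j$ excludes $\theta$ exactly when $N\ge n^*$ and $|Z_N(\theta)|>z_j$. This event has probability $Q_j(\theta,n^*)\le\alpha_j$. Sum over $j$ and average over $\omega$.

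*Size.* Fix a log with $N=n\ge1$ and a tape extending it. The points with $|Z_n(\theta)|\le z_0$ have measure at most $2z_0/\sqrt n$. Every other point of $C$ lies in one of the sets
$$C_j=\{\theta\in C:z_j<|Z_n(\theta)|\le z_{j+1}\}.$$
The set $C_j$ is contained in an interval of length $2z_{j+1}/\sqrt n$, and $Q_j(\theta,n)>\alpha_j$ throughout $C_j$. Lemma 3 therefore gives
$$\alpha_j|C_j|\le\psi(z_j)\,\frac{2z_{j+1}+2z_j+6}{\sqrt n}.\tag{3}$$
Summing the bounds on $|C_j|$ proves the theorem. ∎

**Proof of Theorem 1.** Take $z_j=z_0+j$ and $\alpha_j=4\alpha/5^{j+1}$, with $z_0\ge3$. The $j$th term of the series in (1) is $t_j=4(z_j+2)\psi(z_j)/\alpha_j$. Shifting the Gaussian integral shows that
$$\psi(z+s)\le e^{-zs-s^2/2}\psi(z)\qquad(z,s\ge0).\tag{4}$$
Hence $t_{j+1}/t_j\le6e^{-7/2}<1/5$, and
$$L\le2z_0+7(z_0+2)\psi(z_0)/\alpha .$$
This is finite and depends only on $z_0$ and $\alpha$. Write $w=w_\alpha$.

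- If $\alpha\le0.3$, then $w\ge1$. Taking $z_0=w+2$ and using (4) gives $L\le2w+4+7(w+4)e^{-2w-2}\le2w+5$.
- As $\alpha\to0$, take $z_0=w+2(\log w)/w$. Then $\psi(z_0)/\alpha\le w^{-2}$, so $L=2w+o(1)$.
- For $\alpha=0.05$, take $z_0=3.3$. Since $\psi(3.3)<9.7\times10^{-4}$ and $\psi(4.3)<1.8\times10^{-5}$, we have $t_0<0.515$ and $t_1<0.057$. Thus $L\le6.6+t_0+\frac54t_1<7.2$. ∎

**Proof of Proposition 1.** With two arms, let $g$ select the only other arm. For an index policy, let $g$ select a largest index among the other arms, with the same tie rule. For proportional selection, let $g$ normalize the other arms' weights. In each case $g$ depends only on $\Lambda^{(-k)}$. It also equals the conditional selection rule whenever $f(k\mid\Lambda)<1$. ∎

## Appendix B: Proofs of the lower bounds

We use the following theorem of Darling and Erdős (1956). Let $S_n$ be a standard Gaussian random walk, and put
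$$a_T=\sqrt{2\log\log T},\qquad b_T=2\log\log T+\tfrac12\log\log\log T-\tfrac12\log(4\pi).$$
Then, for every real $y$,
$$\Pr\Bigl[a_T\max_{n\le T}S_n/\sqrt n\le b_T+y\Bigr]\to\exp(-e^{-y}).$$

**Proof of Theorem 2.** Put $t=\log(1/\alpha)$ and $z=(b_T-\log t)/a_T$. Let $\varphi$ be the standard normal density. Expanding $z^2/2$ gives
$$z\sim\sqrt{2\log\log T},\qquad\tfrac12z\varphi(z)\log T\to t.\tag{5}$$
Let $S_n=X_1+\dots+X_n$. The count $N$ is the first $n$ with $S_n\le-z\sqrt n$, truncated at $T$. By symmetry and the Darling–Erdős theorem, the event $E=\{S_N\le-z\sqrt N\}$ has $\Pr_0[E]\to1-\alpha$. Define
$$A=E\cap\{0\in C_T\}\cap\bigl\{\operatorname{diam}C_T<(1-\epsilon)z/\sqrt N\bigr\}.$$

We bound $\Pr_0[A]$ by mixing likelihood ratios, in the manner of Robbins (1970). On $A$, the set $C_T$ excludes $-u$ whenever $u\sqrt N\ge(1-\epsilon)z$. The likelihood ratio of the log under $-u$ against $0$ is $\exp(-uS_N-Nu^2/2)$. Validity at $-u<0$ therefore implies
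$$\alpha\ge\mathbb E_0\Bigl[\mathbb I(A)\,\mathbb I\bigl(|u\sqrt N-z|\le\epsilon z\bigr)\,e^{uz\sqrt N-Nu^2/2}\Bigr].$$
Integrate against $du/u$ over $[(1-\epsilon)z/\sqrt T,\,(1+\epsilon)z]$. This range contains every $u$ allowed by the indicator, because $1\le N\le T$. Substituting $v=u\sqrt N$ gives
$$\alpha\left(\tfrac12\log T+\log\frac{1+\epsilon}{1-\epsilon}\right)\ge\Pr\nolimits_0[A]\int_{(1-\epsilon)z}^{(1+\epsilon)z}e^{vz-v^2/2}\,\frac{dv}v=\Pr\nolimits_0[A]\,\frac{1+o(1)}{z\varphi(z)}.$$
By (5), $\Pr_0[A]\le\alpha t+o(1)$. Consequently,
$$\Pr\nolimits_0\bigl[\operatorname{diam}C_T\ge(1-\epsilon)z/\sqrt N\bigr]\ge\Pr\nolimits_0[E]-\alpha-\Pr\nolimits_0[A]\ge1-2\alpha-\alpha t-o(1).$$
Since $\epsilon$ is arbitrary, (5) completes the proof. ∎

**Proof of Theorem 3.** Set
$$z=\bigl\lfloor\tfrac12\sqrt{\log\log T}\bigr\rfloor,\qquad B=z^2,\qquad J=\lceil e^{3z^2}\rceil,\qquad M=(zBJ)^2,$$
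and let $n_j=B^{2j-1}$ and $m_j=M^{2j+1}$. For large $T$, we have $n_J+m_J\le\exp(e^{4z^2})\le T$.

*A random instance.* Let the mean $\theta$ of arm 1 be uniform on $[0,1)$, with base-$B$ digits $d_1,d_2,\dots$. Put $d_0=0$ and $a_j=\sum_{i=1}^jd_iB^{-i}$. Given $\theta$, draw independent bits $\xi_1,\dots,\xi_J$ with
$$\Pr[\xi_j=1\mid\theta]=\rho(d_j),\qquad\rho(d)=\exp\left(\frac{d^2}{2z^2}-\frac{z^2}2\right)\in[e^{-z^2/2},1].$$
Let $s_j=2d_{j-1}+\xi_j$, so that $0\le s_j<2B$. Arm 2 has mean $\mu=\sum_{j\le J}s_jM^{-j}$, and arm 3 has mean zero. The truncation $\mu_j=\sum_{i\le j}s_iM^{-i}$ satisfies
$$0\le\mu-\mu_j\le4BM^{-j-1}.\tag{6}$$

*The algorithm.* In stage $j=1,\dots,J$, bring the sample counts of arms 1 and 2 up to $n_j$ and $m_j$. Multiply arm 2's sample mean by $M^j$ and round to the nearest integer. Read its base-$M$ digits as $s_1,\dots,s_j$, which determine $a_{j-1}$ and $\xi_j$. Halt the stages if
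$$\xi_j=1\quad\text{and}\quad x_j:=\sqrt{n_j}\,(\overline X_{n_j}-a_{j-1})\in[0,1/z].\tag{7}$$
If the decoded digits are out of range, continue. After halting, or after stage $J$, use arm 3 in all remaining rounds.

The noise before rounding has variance $1/M$. By (6), the probability of any decoding error is at most $2Je^{-M/32}=o(1)$. Let $\tau$ be the first $j$ at which (7) holds with the true $a_{j-1}$ and $\xi_j$, and let $\tau=\infty$ if there is none.

*The algorithm halts with high probability.* Condition on $\theta$, and write $x_j=u_j+W_j$, where
$$u_j=\sqrt{n_j}\,(\theta-a_{j-1})\in[0,z),\qquad W_j=\sqrt{n_j}\,(\overline X_{n_j}-\theta).$$
Put $W_0=0$. Given the earlier $W_i$ and $\xi_i$, the variable $W_j$ is Gaussian with mean $W_{j-1}/B$ and variance in $[3/4,1]$. It is independent of $\xi_j$. If $|W_{j-1}|\le B$, the conditional probability of (7) is therefore at least
$$e^{-z^2/2}\cdot\frac1{z\sqrt{2\pi}}\,e^{-2(z+2)^2/3}\ge e^{-2z^2}$$
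for large $z$. Hence
$$\Pr[\tau=\infty]\le2Je^{-B^2/2}+(1-e^{-2z^2})^J=o(1).$$

*Later digits stay hidden.* Let $D_j$ be the analyst's output on the log formed by running stages $1,\dots,j$ and then using arm 3. Extend her procedure arbitrarily to impossible logs. If $\tau=j$ and decoding is correct, then $C=D_j$ and $N=n_j$.

Define $D_j'$ in the same way, but with $\mu$ replaced by $\mu_j$ in the rewards of arm 2. Conditionally on everything except arm 2's noise, this changes the law of its $m_j$ rewards by total variation at most
$$\sqrt{m_j}\,(\mu-\mu_j)\le4B/\sqrt M=4/(zJ).$$
The event $\{\tau=j\}$ does not involve that noise. Summing over $j$, we obtain
$$\Pr\Bigl[\theta\in C,\ |C|<\tfrac{z}{100\sqrt N}\Bigr]\le o(1)+\sum_{j\le J}\Pr\Bigl[\tau=j,\ \theta\in D_j',\ |D_j'|<\tfrac{z}{100\sqrt{n_j}}\Bigr].\tag{8}$$

*The posterior is nearly flat.* Condition on $d_1,\dots,d_{j-1}$, on $\xi_1,\dots,\xi_j$ and on $X_1,\dots,X_{n_j}$. Condition also on the noise of arms 2 and 3 and on the analyst's random seed. These variables determine $D_j'$ and the event $\{\tau=j\}$.

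Note that $d_j=\lfloor zu_j\rfloor$. On $\{\tau=j\}$, the conditional density of $u_j$ on $[0,z)$ is thus proportional to
$$e^{-(u-x_j)^2/2}\rho(\lfloor zu\rfloor)\ \propto\ \exp\left(ux_j-\frac{u^2-(\lfloor zu\rfloor/z)^2}2\right).$$
Both $ux_j$ and the subtracted fraction lie in $[0,1]$. The normalized density is therefore at most $e^2/z$. Any set of values of $\theta$ with measure below $z/(100\sqrt{n_j})$ has conditional probability at most $e^2/100$.

The right side of (8) is now at most $e^2/100+o(1)$, which is below $0.1$ for large $T$. Coverage is at least $1-\alpha$ under the random instance, so
$$\Pr\bigl[|C|\ge z/(100\sqrt N)\bigr]\ge0.9-\alpha .$$
The same inequality holds on at least one fixed instance. Finally, $z\ge\frac13\sqrt{\log\log T}$ for large $T$. ∎

## Appendix C: Proofs of the refinements

**Proof of Proposition 2.** The series (1) converges by (4). Let $\theta_0$ be the true mean, fix $h\in\mathbb R$, and put $\theta_h=\theta_0+h/\sqrt{n_T}$.

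For $\eta\in(0,1)$, the event $A=\{|N/n_T-1|>\eta\}$ depends on arm $k$ only through its first $2n_T$ rewards. Their likelihood ratio has second moment $e^{2h^2}$, so Cauchy–Schwarz gives
$$\Pr\nolimits_{\theta_h}[A]\le e^{h^2}\Pr\nolimits_{\theta_0}[A]^{1/2}\to0.$$
By Kolmogorov's maximal inequality, as in Anscombe (1952), the difference $\Delta=Z_N(\theta_h)-Z_{n_T}(\theta_h)$ then tends to zero in probability under $\theta_h$.

Choose $\epsilon>0$ with $\psi(z_0-\epsilon)<\alpha_0$. Under $\theta_h$, the variable $Z_{n_T}(\theta_h)$ is standard normal and independent of the tape. Hence
$$q_0(\theta_h)\le Q_0(\theta_h,0)\le\psi(z_0-\epsilon)+\Pr\nolimits_{\theta_h}^\omega[|\Delta|>\epsilon].$$
The last term has expectation tending to zero over $\omega$, whose law does not depend on $h$. Thus $\Pr_{\theta_0}[q_0(\theta_h)>\alpha_0]\to0$. By Fubini's theorem and dominated convergence, for each fixed $H$,
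$$\bigl|\{h\in[-H,H]:q_0(\theta_h)>\alpha_0\}\bigr|\to0\quad\text{in probability.}$$

Every point of $C$ with $|Z_N(\theta)|>z_0$ has $q_0(\theta)>\alpha_0$. Also, $Z_N(\theta_0)$ is bounded in probability and $N/n_T\to1$. It follows that $\sqrt N\sum_{j<J}|C_j|\to0$ in probability for each fixed $J$. By (3), $\sqrt N\sum_{j\ge J}|C_j|$ is at most a tail of the convergent series (1). Let $J\to\infty$. The central interval contributes exactly $2z_0$. ∎

**Proof of Proposition 3.** Define $A_\theta(n)=\Pr_\theta^\omega[N\ge n,\ \theta\in C]$, where each run computes $C$ from its own log. As in Lemma 1, replays determine $A_\theta(n)$ for every $n$ at least as large as the observed count. With $U$ an independent uniform variable, put
$$R_\theta=A_\theta(N+1)+U\bigl(A_\theta(N)-A_\theta(N+1)\bigr),\qquad C^\circ=\{\theta\in C:R_\theta\le1-\alpha\}.$$

Given $\omega$, the event $\{N=n,\ \theta\in C\}$ has probability $A_\theta(n)-A_\theta(n+1)$. On that event, $R_\theta$ is uniform on $[A_\theta(n+1),A_\theta(n)]$. These intervals tile $[0,A_\theta(0)]$. The coverage proof of Theorem 4 gives $A_\theta(0)\ge1-\alpha$. Hence $\Pr_\theta^\omega[\theta\in C^\circ]=1-\alpha$. ∎

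**Proof of Proposition 4.** At a threshold that is not simulated, Lemma 2(a) and a union bound give $\Pr_\theta[|Z_N(\theta)|>z_j]\le2Te^{-z_j^2/2}\le\alpha_j$. The set $C_j$ is empty at such a threshold.

At a simulated threshold, give each run the score $N\cdot\mathbb I(|Z_N(\theta)|>z_j)$. Imagine finishing the aborted replays on the full tape. Given the tape and the true $\theta$, the actual run and the replays are independent and identically distributed. If the actual score is positive, $Y_j$ counts the replays whose score is at least as large. So $(1+Y_j)/(1+R_j)$ is the usual Monte Carlo rank p-value (Barnard, 1963), and exclusion has probability at most $\alpha_j$.

For the size bound, membership in $C_j$ requires $1+Y_j>\alpha_j(1+R_j)$, and hence $Y_j>\alpha_jR_j/2$. Given the log, Markov's inequality bounds the probability of this by $2q_j(\theta)/\alpha_j$. Integrating with Lemma 3 gives (3) in expectation, with an extra factor of two. ∎

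**Proof of Proposition 5.** Put $r=2\sqrt{\log(8/\alpha)}$ and $\delta=r/\sqrt T$. For either arm, the maximal inequality for the martingales $\exp(\pm\delta\,n(\overline X_n-\theta)-n\delta^2/2)$ gives
$$\Pr\bigl[\exists n\in[T/2,T]:|\overline X_n-\theta|>\delta\bigr]\le2e^{-r^2/4}=\alpha/4.$$
Construct the set of Theorem 1 for each arm at level $\alpha/4$. For the less sampled arm use this set, denoted $C$. For the other arm use its sample mean plus or minus $\delta$. Report all differences $\theta_1-\theta_2$ allowed by these two sets. A union bound over the four failure events gives coverage at least $1-\alpha$.

The reported set has the same measure as the $\delta$-neighborhood of $C$. Let $n\ge1$ be the smaller sample count, and let $j_0$ be the first index with $z_{j_0}>r$. The neighborhood of the points with $|Z_n(\theta)|\le z_{j_0}$ has measure at most $(2z_{j_0}+2r)/\sqrt n$.

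Now let $j\ge j_0$, $\theta\in C_j$ and $|\theta'-\theta|\le\delta$. The event $A=\{N\ge n,\ |Z_N(\theta)|>z_j\}$ has $\Pr_\theta^\omega[A]>\alpha_j$. It involves at most $T$ rewards, so Cauchy–Schwarz gives $\Pr_{\theta'}^\omega[A]\ge\alpha_j^2e^{-r^2}$. On $A$ we also have $|Z_N(\theta')|>z_j-r$.

All such $\theta'$ lie in an interval of length $(2z_{j+1}+2r)/\sqrt n$. By Lemma 3 with threshold $z_j-r$, their measure is at most
$$\frac{e^{r^2}\,\psi(z_j-r)\,(2z_j+2z_{j+1}+6)}{\alpha_j^2\sqrt n}.$$
Since $z_j=z_0+j$ and the budgets are geometric, these terms sum to at most a constant, depending only on $\alpha$, divided by $\sqrt n$. ∎
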